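# On the High-Accuracy Resilience of Static Traffic Networks under Persistent Informational Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an Intelligent Navigation System (INS) whose latency reports are replaced by arbitrary values in $C$ rounds. The network has $E$ edges and known demands. Each latency is an unknown, bounded, nondecreasing function of the load on its own edge, and uncorrupted reports give all edge latencies exactly. For $L$-Lipschitz latencies and any $\gamma\in(0,1]$, we give a deterministic learning rule that plays an $\epsilon$-Wardrop equilibrium in all but

$$(2+\gamma)C+\mathcal O\big(\gamma^{-3}E\log^3(2LE/\epsilon)\big)$$

rounds, without knowing $C$. The factor $2$ is optimal as $\epsilon\to0$. Each overwrite of the rule's entire memory costs one more copy of the additive term. Without overwrites, a variant has last-iterate error $2LE\exp(-\Omega((T/E)^{1/3}))$ at a known horizon $T$, under any fixed corruption fraction below the optimal threshold $1/2$. For discontinuous latencies, a similar bound holds for the potential gap with factor $4+2\gamma$. In that setting, no factor below $E-1$ is possible if latencies may also depend on the loads of other edges.

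## I. Introduction

A navigation platform learns to route its users from measured travel times, and those measurements can be forged. Pan, Li and Zhu [1] asked how quickly learning repairs the damage. They modeled an attack as a single replacement of the current flow. They proved that the averaged iterates of mirror descent (MD) then approach equilibrium at a polynomial rate, with a constant that depends on the size of the attack. They left dynamic attacks for future work.

Against an attacker who can strike repeatedly, the basic quantity is the number of out-of-equilibrium rounds that one false report can cause. Standard methods make this number large. Corruption-robust regret bounds [11]–[13] allow order $1/\epsilon$ such rounds per false report. A cutting-plane method that repeats every query and takes a majority allows order $E\log(E/\epsilon)$. Under either guarantee, the tolerable fraction of false reports tends to zero as the accuracy improves.

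We show that for Lipschitz latencies the number is essentially two, on every network. The accuracy, the network size and the Lipschitz constant appear only in an additive term $N=\mathcal O(\gamma^{-3}E\log^3(2LE/\epsilon))$. Our results assume a static environment with exact edge-level reports outside the attacked rounds.

- **Persistent attacks.** With $C$ corrupted rounds and $S$ memory overwrites or changes of the true latencies, at most $(2+\gamma)C+(S+1)N$ rounds are out of equilibrium (Theorem 1a). In every other round, each traveler is within $\epsilon$ of a fastest route.
- **Last iterate.** When $S=0$, a variant reaches stretched-exponential accuracy under any corruption fraction below $1/2$ (Theorem 1b and Proposition 1). Neither the factor $2$ nor the threshold $1/2$ can be improved (Proposition 3).
- **The role of separability.** For discontinuous latencies, a false report costs at most $4+2\gamma$ rounds with a large potential gap (Theorem 2). For general nonsmooth convex potentials it can cost $E-1$ rounds (Proposition 4).

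The main obstacle is that one false report can mislead the INS about all edges, while one true report may correct only one edge. Our rule splits the learning into one-dimensional searches, each for the load at which one edge reaches one latency level. It updates only one search per report, so a lie does about as much harm as a true report does good.

A uniform grid of levels would need order $1/\epsilon$ searches per edge. We instead place levels geometrically around earlier latency predictions. Some of these predictions may be forged, and the INS cannot tell which. The key lemma shows that a prediction consistent with one true report improves on the best stored prediction, whichever that is.

**Outline of this paper.** Section II reviews earlier work. Section III gives the model, the learning rule and the attacks. Section IV states the resilience guarantees, and Section V establishes their limits on parallel roads. The proofs are in the Appendix.

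## II. Related Work

No-regret learning of Wardrop equilibria is studied in [5], [6]. Vu et al. [7] obtain the rate $\mathcal O(T^{-2})$ in the static regime, with the edge-level feedback that we use. Cutting-plane methods depend logarithmically on the accuracy [8], and Dong et al. [9] improve them for decomposable objectives. Fearnley et al. [10] study payoff queries in atomic congestion games. These works assume that feedback is not falsified.

The resilience framework of [1] was extended to delay attacks in [2]. Ka and Ukkusuri [14] model recovery from route-guidance misinformation. For convex learning with corrupted gradients, regret of order $\sqrt T+C$ is proved in [11], [12]. The closest optimization result is that of Paes Leme, Podimata and Schneider [13], whose regret has order $C+d\log T$ in dimension $d$. None of these regret bounds gives vanishing error when $C$ is a constant fraction of $T$.

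Several of our ingredients are classical. The one-dimensional search is weighted bisection for searching with lies [15], [16], analyzed as in the weighted majority algorithm [17]. Confidence counters appear in noisy search [18]. Refining piecewise-linear approximations is standard in separable optimization [19], [20], and our contraction lemma is inspired by iterative refinement [21]. Recovery from an arbitrary memory state is Dijkstra's self-stabilization [22]. Our contribution is a refinement scheme in which the cost of a lie depends on neither the dimension nor the accuracy.

## III. Problem Formulation

### A. Preliminary: Wardrop Equilibrium

Consider a directed graph with edge set $\mathcal E$ and $E=|\mathcal E|$. Each origin-destination (OD) pair $w$ has a demand $m_w>0$ and a nonempty set $\mathcal P_w$ of all its simple paths. Let $\Delta$ be the set of feasible path flows, $\Lambda$ the edge-path incidence matrix, and $\mathcal Q=\Lambda\Delta$ the set of feasible edge loads.

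The INS knows the graph, the demands and an upper bound on the latencies. We choose units in which this bound and the total demand both equal $1$.

**Assumption 1.** The latency of edge $e$ is $l_e(q_e)$, where $l_e:[0,1]\to[0,1]$ is an unknown nondecreasing function.

**Assumption 2.** Every $l_e$ is $L$-Lipschitz, for a known $L\ge1$.

Assumption 2 is dropped in Section IV-B. We extend each $l_e$ to $\mathbb R$ by its endpoint values. The Beckmann potential [4] is the convex function

$$\Phi(q)=\sum_e\int_0^{q_e}l_e(u)\,du,\qquad \Phi^*=\min_{\mathcal Q}\Phi .$$

**Definition 1** (cf. [3]). A flow $\mu\in\Delta$ is an *$\epsilon$-Wardrop equilibrium* ($\epsilon$-WE) if every used path has latency at most $\epsilon$ above the minimum for its OD pair.

By convexity, an $\epsilon$-WE satisfies $\Phi(\Lambda\mu)-\Phi^*\le\epsilon$.

### B. Threshold Learning

In round $t$ the INS plays a flow $\mu^t\in\Delta$ and receives a report of all edge latencies. The rule below works in *steps*. Here a step is one round and the working set is $K=\mathcal Q$. Section IV-B changes both choices.

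Fix $\epsilon\in(0,1)$ and $\gamma\in(0,1]$, and put

$$\kappa=\log\frac{2LE}{\epsilon},\qquad \sigma=\frac\gamma8,\qquad \frac1h=\Big\lceil\frac{4000LE^3}{\epsilon^2}\Big\rceil,\qquad \frac1{h'}=\Big\lceil\frac Lh\Big\rceil .$$

**Searchers.** A *searcher* belongs to an edge $e$ and a *level* $v\in[0,1]$. It looks for the load at which $l_e$ crosses $v$. It keeps weights, initially all $1$, on the grid

$$\mathcal X=\{-h',0,h',\dots,1,1+h'\}.$$

Its *pointer* $p$ is the smallest weighted median, so each of $\{x\le p\}$ and $\{x\ge p\}$ carries at least half the weight. The update "too low" multiplies the weights on $\{x\le p\}$ by $1-\sigma$. The update "too high" does the same on $\{x\ge p\}$. After every $n=\lceil2\sigma^{-2}\ln|\mathcal X|\rceil$ updates, the weights are reset to $1$.

**Centers.** Let $k_0=0$ and $k_{j+1}=k_j+\max\{1,\lfloor k_j/40\rfloor\}$. A *center* is a vector $z\in[0,1]^E$. On each edge $e$, it has one searcher for every level in

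$$\{h\lfloor z_e/h\rfloor\pm hk_j:\ j\ge0\}\cap[0,1].$$

Since $k_j$ grows geometrically, a center has at most $P=\mathcal O(E\kappa)$ searchers. Put

$$J=\lceil\log_2(1/h)\rceil,\qquad Q=\lceil J/\sigma\rceil,\qquad V=\lceil nP/\sigma\rceil .$$

The INS stores a queue of $Q$ centers. Their searchers together form the *model*.

**Predictions.** The model defines nondecreasing step functions

$$\hat l_e(u)=\max\{v:\ \text{a searcher on } e \text{ has level } v \text{ and pointer } p\le u\},$$

with $\max\emptyset=0$. Let $q$ minimize their Beckmann potential over $K$. By the optimality condition, that potential has a subgradient $y\in[0,1]^E$ at $q$ such that

$$q\in\arg\min_{K}\langle y,\cdot\rangle,\qquad \max\{v:p<q_e\}\le y_e\le\max\{v:p\le q_e\}. \tag{1}$$

The maxima range over the searchers on $e$. A fixed tie-breaking rule makes $(q,y)$ a function of the model. We view $y$ as the predicted latency vector.

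**Probes and tests.** Both operations play a flow with loads $q$ and receive a report $\tilde l$.

A *probe* returns $a_e=\tilde l_e$ and $b_e=\tilde l_e+h$. If the report is true, then

$$l_e(q_e-h)\le a_e\le l_e(q_e),\qquad l_e(q_e+h')\le b_e\le l_e(q_e+h)+h. \tag{2}$$

The probe *objects* to a searcher on $e$ as too low if $p\le q_e$ and $v>b_e$. It objects to it as too high if $p\ge q_e$ and $v<a_e$.

A *test* passes if $\|\tilde l-y\|_\infty\le\epsilon/(2E)$.

> **Algorithm 1: Threshold Learning for INS**
>
> **Input:** a cap $U\in\{V,\infty\}$.
>
> **Default state:** $Q$ copies of the center $0$, fresh searchers, search mode, counter $c=0$.
>
> In each step, compute $(q,y)$ and act according to the mode.
>
> **Search mode.** Run a probe.
> 1. If there is no objection, increase $c$ by one. If now $c=V$, switch to hold mode.
> 2. If there is an objection and $c>0$, decrease $c$ by one.
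> 3. If there is an objection and $c=0$, apply the update for the first objection in a fixed order.
>
> **Hold mode.** Run a test.
> 1. If it passes, set $c\leftarrow\min\{c+1,U\}$.
> 2. If it fails, decrease $c$ by one. If now $c=0$, replace the oldest center by $y$ with fresh searchers, and switch to search mode.

A center is stored through its rounded coordinates, and a searcher through its list of updates since the last reset. A legal state has $0\le c<V$ in search mode and $1\le c\le U$ in hold mode. Illegal memory contents are replaced by the default state.

The pair $(q,y)$ solves a minimum-cost multicommodity flow problem with convex piecewise-linear costs. This is a linear program of size polynomial in the network size, $\kappa$ and $1/\gamma$.

### C. Resilience to Informational Attacks

The attacker knows the latencies, the rule and its state. We allow two kinds of events.

- A round is *corrupted* if its report differs from the true latency vector. The report may be wrong on every edge, by any amount.
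- A *disruption* replaces the entire memory of the INS by arbitrary contents. It may also replace the true latencies by others that satisfy the assumptions in force. The program and its fixed parameters are unaffected.

Let $C_T$ and $S_T$ count these events up to round $T$. The INS knows neither their number nor their timing. The attack of [1] is one corrupted round together with one disruption, whatever its Bregman magnitude.

**Definition 2.** A round is *good* if its flow is an $\epsilon$-WE for the current true latencies, and *bad* otherwise. A rule has *price at most $a$* if there is a constant $b$ such that, for every instance, every attack without disruptions and every $T$, the expected number of bad rounds up to $T$ is at most $a\,\mathbb E[C_T]+b$. The constant $b$ may depend on the network, $L$ and $\epsilon$.

Occasional random incidents can be counted as corrupted rounds. Noise in every round, which [1] allows, is outside our model. It would preclude polylogarithmic dependence on $1/\epsilon$, since estimating a mean to accuracy $\epsilon$ takes order $\epsilon^{-2}$ samples.

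## IV. Resilience Analysis

### A. Resilience with Lipschitz Latencies

A step is corrupted if it contains a corrupted round. A model is *consistent* if an uncorrupted probe raises no objection. It is *certified* if an uncorrupted test passes. The next four lemmas concern a period without disruptions.

First, the attacker must pay for nearly half of all updates.

**Lemma 1.** Among any $n$ consecutive updates of a searcher that start from unit weights, at least $n/(2+\gamma)$ come from corrupted steps.

To measure the quality of a center, fix a minimizer $q^*$ of $\Phi$ over $K$. Define

$$\Gamma_e(s,v)=\max_{s'\in[-1,2]}\int_s^{s'}(v-l_e(u))\,du,\qquad H(w)=\langle w,q^*\rangle-\min_K\langle w,\cdot\rangle .$$

The quantity $H(w)+\sum_e\Gamma_e(q_e^*,w_e)$ is the duality gap of a latency vector $w$. We need a version that tolerates rounding:

$$D(z)=\inf_{w\in\mathbb R^E}\Big\{H(w)+\sum_e\ \max_{|v-w_e|\le|w_e-z_e|/2}\Gamma_e(q^*_e,v)\Big\}. \tag{3}$$

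Thus $z$ may differ from a good dual solution $w$, provided that $w$ has slack comparable to the difference on every edge. Taking $w=z$ shows that $D(z)\le3E$ on $[0,1]^E$.

**Lemma 2.** If the model is consistent, then for every center $z$ in the queue,

$$D(y)+\Phi(q)-\Phi(q^*)\le\tfrac12D(z)+10Eh .$$

The bound holds for all stored centers at once. A forged center therefore cannot undo the progress made so far, as long as the last genuine center remains in the queue.

**Lemma 3.**
(i) If the model is certified, every round of its test is good.
(ii) If $D(y)+\Phi(q)-\Phi(q^*)\le23Eh$, the model is certified.

The last lemma charges the steps of the algorithm to the attacker. Put

$$N=(5J+9)V=\mathcal O(\gamma^{-3}E\kappa^3).$$

**Lemma 4.** Consider $\tau$ consecutive steps, $k$ of them corrupted, that start from any legal state with $c\le V$. All but at most $(2+\gamma)k+N$ of these steps are tests of certified models. If $U=\infty$ and $\tau>(2+\gamma)k+N$, then the last step is such a test.

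**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 has the following properties against every attacker.

a) Let $U=V$. For every $T$, the number of rounds $t\le T$ in which $\mu^t$ is not an $\epsilon$-WE is at most

$$(2+\gamma)C_T+(S_T+1)N .$$

b) Let $U=\infty$, start from the default state, and suppose there are no disruptions. Then $\mu^t$ is an $\epsilon$-WE in every round $t$ with $t>(2+\gamma)C_t+N$.

Tuning $\epsilon$ to the horizon gives a recovery threshold in the sense of [1].

**Proposition 1** (Resilience of Threshold Learning). There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, there are no disruptions, and $C_T\le\rho T$ for known $T$ and $\rho\in[0,1/2)$. Let

$$r(T)=2LE\exp\!\big(-c_0(1-2\rho)^{4/3}(T/E)^{1/3}\big).$$

If $r(T)<1$, then Algorithm 1 with $U=\infty$, $\gamma=1-2\rho$ and $\epsilon=r(T)$ plays an $r(T)$-WE in round $T$.

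In the terminology of [1], the trajectory is a non-equilibrium solution whose measurement is the last iterate, whose target is the set of $r(T)$-equilibria, and whose failure probability is zero.

### B. Resilience Discussion with Discontinuous Latencies

If latencies can jump, an $\epsilon$-WE need not exist. In this subsection we call a round good if $\Phi(\Lambda\mu^t)-\Phi^*\le\epsilon$. One observation cannot reveal both sides of a jump, so each step now takes two rounds.

We ignore edges whose load is constant on $\mathcal Q$, since they add only a constant to $\Phi$. Put

$$\nu=\frac{\min_w m_w}{4E^2},\qquad s=\frac{\epsilon}{4E},$$

and use $L=1/\nu$ in all parameters. Fix vectors $\bar q$ and $d$ with $\bar q\pm d\in\mathcal Q$ and $|d_e|\ge\nu$ for every $e$. The Appendix shows that they exist. Algorithm 1 is modified in three places.

- The working set is $K=(1-s)\mathcal Q+s\bar q$.
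- A probe plays $q+hd$ and $q-hd$. On each edge, $a_e$ is the report at the smaller load and $b_e$ is the report at the larger load.
- A test plays $q+sd$ and $q-sd$, and obtains $a'_e,b'_e$ in the same way. It passes if some $w\in\prod_e[a'_e,b'_e]$ satisfies $\langle w,q\rangle-\min_K\langle w,\cdot\rangle\le\epsilon/4$.

All these loads are feasible because $h\le s$.

**Theorem 2.** Under Assumption 1 alone, the modified algorithm has the following properties against every attacker.

a) If $U=V$, at most $(4+2\gamma)C_T+(S_T+1)(2N+6)$ rounds $t\le T$ have $\Phi(\Lambda\mu^t)-\Phi^*>\epsilon$.

b) If $U=\infty$, the algorithm starts from the default state, and there are no disruptions, then $\Phi(\Lambda\mu^t)-\Phi^*\le\epsilon$ whenever $t>(4+2\gamma)C_t+2N+6$.

## V. Case Study

We examine parallel roads with unit demand. The first example shows that the recovery of MD from one attack does not extend to persistent attacks.

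**Proposition 2.** Take two roads with $l_e(u)=u$. Run MD with a strictly convex mirror map that is differentiable in the relative interior of $\Delta$. Let the learning rates $\eta_t>0$ be nonincreasing, with $\sum_t\eta_t=\infty$. For every integer $k\ge1$, an attacker who corrupts one round in $k$ can make the flow fail to be a $\frac1{2k}$-WE infinitely often.

Against the same attacker with $k\ge3$, Theorem 1b with $\gamma=1/2$ gives only finitely many bad rounds, for any prescribed $\epsilon$. Two roads also show that our constants are sharp.

**Proposition 3.** Take two roads, $L=1$ and $\epsilon\le1/8$, and consider any rule, possibly randomized.

a) Its price is at least $2-1/\lfloor1/(8\epsilon)\rfloor$.

b) For every even $T$, there are an instance and an attack with $C_T\le T/2$ under which round $T$ is bad with probability at least $1/2$.

Finally, convexity of the potential alone does not give Theorem 2.

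**Proposition 4.** Take $E\ge2$ parallel roads and $\epsilon<1/E$. Allow the latency vector to be any $[0,1]^E$-valued subgradient of a convex potential, and call a round good if its potential gap is at most $\epsilon$. Then every rule, possibly randomized, has price at least $E-1$.

## VI. Conclusions and Future Work

In a static network with separable Lipschitz latencies, a false report costs about two rounds of disequilibrium. The remaining overhead is nearly linear in the number of edges and polylogarithmic in the accuracy. The same overhead covers a complete loss of memory.

We do not claim that the overhead $N$, or the factor $4$ for discontinuous latencies, is optimal. The potential in Proposition 4 is nonsmooth, so it leaves open whether Theorem 1 extends to Lipschitz latencies with interactions between edges. Feedback limited to path travel times is another open case.

## References

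[1] Y. Pan, T. Li, and Q. Zhu, "On the resilience of traffic networks under non-equilibrium learning," arXiv:2210.03214, 2022.

[2] Y. Pan, T. Li, and Q. Zhu, "Is stochastic mirror descent vulnerable to adversarial delay attacks? A traffic assignment resilience study," arXiv:2304.01161, 2023.

[3] J. G. Wardrop, "Some theoretical aspects of road traffic research," *Proc. Inst. Civil Engineers*, 1952.

[4] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale Univ. Press, 1956.

[5] A. Blum, E. Even-Dar, and K. Ligett, "Routing without regret," *PODC*, 2006.

[6] W. Krichene, B. Drighès, and A. M. Bayen, "Learning Nash equilibria in congestion games," arXiv:1408.0017, 2014.

[7] D. Q. Vu, K. Antonakopoulos, and P. Mertikopoulos, "Routing in an uncertain world: Adaptivity, efficiency, and equilibrium," arXiv:2201.02985, 2022.

[8] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

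[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[10] J. Fearnley, M. Gairing, P. W. Goldberg, and R. Savani, "Learning equilibria of games via payoff queries," *JMLR*, vol. 16, 2015.

[11] T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski, "Robust online convex optimization in the presence of outliers," *COLT*, 2021.

[12] J. Zhang and A. Cutkosky, "Unconstrained robust online convex optimization," arXiv:2506.12781, 2025.

[13] R. Paes Leme, C. Podimata, and J. Schneider, "Density-based algorithms for corruption-robust contextual search and convex optimization," arXiv:2206.07528.

[14] E. Ka and S. V. Ukkusuri, "Day-to-day traffic network modeling under route-guidance misinformation: Endogenous trust and resilience in CAV environments," arXiv:2605.14204, 2026.

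[15] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

[16] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. Syst. Sci.*, 1980.

[17] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, 1994.

[18] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[19] R. R. Meyer, "Two-segment separable programming," *Management Science*, 1979.

[20] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, 1990.

[21] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," *SODA*, 2019.

[22] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Commun. ACM*, 1974.

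## Appendix

### A. Two Technical Lemmas

**Lemma 5.** Let $s,s^*\in[0,1]$.

(i) The function $\Gamma_e(s,\cdot)$ is nonnegative and convex. For all $v,\bar v\in\mathbb R$,

$$\Gamma_e(s^*,v)\ge(s-s^*)(v-\bar v)-\Gamma_e(s,\bar v).$$

(ii) There is a subgradient $y^*$ of $\Phi$ at $q^*$ with $H(y^*)=0$. For every $q\in K$,

$$\Phi(q)-\Phi(q^*)=\langle y^*,q-q^*\rangle+\sum_e\Gamma_e(q_e,y_e^*),$$

and all terms on the right are nonnegative.

(iii) Under Assumption 2, $\Gamma_e(s,v)\ge\min\{|v-l_e(s)|,1\}^2/(2L)$.

*Proof.* Put $f_e(s)=\int_0^sl_e$ and $f_e^*(v)=\max_{s'\in[-1,2]}(s'v-f_e(s'))$. Then

$$\Gamma_e(s,v)=f_e(s)+f_e^*(v)-sv. \tag{4}$$

This is nonnegative and convex in $v$. It also gives

$$\Gamma_e(s^*,v)+\Gamma_e(s,\bar v)=\Gamma_e(s^*,\bar v)+\Gamma_e(s,v)+(s-s^*)(v-\bar v),$$

which proves (i).

The vector $y^*$ exists by the optimality condition for a finite convex function. Since $\Gamma_e(q_e^*,y_e^*)=0$, the identity in (ii) follows from (4).

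For (iii), let $\tau=\min\{|v-l_e(s)|,1\}$. In the definition of $\Gamma_e$, take $s'=s+\operatorname{sgn}(v-l_e(s))\,\tau/L$. The integral is at least $\tau^2/L-\tau^2/(2L)$. ∎

**Lemma 6.** If the model is consistent and $z$ is in the queue, there is $\bar y\in[0,1]^E$ such that, for every $e$,

$$|\bar y_e-y_e|\le\tfrac1{40}|y_e-z_e|,\qquad \Gamma_e(q_e,\bar y_e)\le5h .$$

*Proof.* Let $a,b$ come from an uncorrupted probe, so that $0\le a_e\le b_e$. If $y_e>b_e$, then (1) gives a searcher with $p\le q_e$ and $v>b_e$, which would be too low. Hence $y_e\le b_e$.

By (1), every searcher with $v>y_e$ has $p\ge q_e$. Consistency therefore implies that no level lies in $(y_e,a_e)$. If $a_e>y_e$, the interval $[y_e,a_e]$ lies between two consecutive points of the form $h\lfloor z_e/h\rfloor\pm hk_j$. A cell at distance $hk_j$ from the rounded center has length at most $h+hk_j/40$. Thus, in all cases,

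$$a_e\le y_e+\tfrac1{40}|y_e-z_e|+2h .$$

Set $\bar y_e=\min\{\max\{y_e,a_e\},\ y_e+|y_e-z_e|/40\}$. The first claim is immediate. Moreover $a_e-2h\le\bar y_e\le b_e$, so (2) gives

$$l_e(q_e-h)-2h\le\bar y_e\le l_e(q_e+h)+h .$$

In the integral defining $\Gamma_e(q_e,\bar y_e)$, the part within distance $h$ of $q_e$ contributes at most $h$. The rest has length at most $2$ and contributes at most $4h$. ∎

### B. Resilience Analysis

*Proof of Lemma 1.* Let $p^*$ be the largest point of $\mathcal X$ with $l_e(p^*)\le v$, or $-h'$ if there is none.

An uncorrupted objection "too low" has $p\le q_e\le1$ and $l_e(p+h')\le b_e<v$. Hence $p^*>p$. An uncorrupted objection "too high" has $p\ge q_e\ge0$ and $l_e(p)\ge a_e>v$. Hence $p^*<p$. So only corrupted steps reduce the weight of $p^*$.

Every update multiplies the total weight by at most $1-\sigma/2$. If $k$ of the $n$ updates are corrupted, then

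$$(1-\sigma)^k\le|\mathcal X|e^{-n\sigma/2}.$$

Using $-\ln(1-\sigma)\le\sigma/(1-\sigma)$ and $\ln|\mathcal X|\le n\sigma^2/2$, we get $k\ge(1-\sigma)^2n/2$. Since $\sigma\le1/8$, we have $2(1-\sigma)^{-2}\le2+8\sigma=2+\gamma$. ∎

*Proof of Lemma 2.* Put $\theta=1/40$ and $\zeta=5h$. Take $\bar y$ from Lemma 6, and write $r=\bar y-y$ and $\xi=q-q^*$. Fix any $w\in\mathbb R^E$ and set

$$\rho_e=\tfrac12|w_e-z_e|,\qquad g_e=\max_{|v-w_e|\le\rho_e}\Gamma_e(q_e^*,v),\qquad A=H(w)+\sum_eg_e .$$

By Lemma 6,

$$|r_e|\le\theta\,(|y_e-w_e|+2\rho_e). \tag{5}$$

*Step 1: the effect of rounding.* Let

$$Z=\sum_e|\xi_er_e|,\qquad u_e=\xi_e(w_e-y_e),\qquad c_e=g_e+\zeta+|\xi_er_e| .$$

Apply Lemma 5(i) with $s=q_e$, $s^*=q_e^*$, $\bar v=\bar y_e$ and $v=w_e+\operatorname{sgn}(\xi_e)\rho_e$. This gives

$$u_e+|\xi_e|\rho_e\le c_e .$$

We have $\langle y,\xi\rangle\le0$ by (1), and $\langle w,\xi\rangle\ge-H(w)$. Hence $\sum_eu_e\ge-H(w)$. It follows that

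$$\sum_e|\xi_e|\rho_e\le\sum_ec_e+H(w),\qquad \sum_e|u_e|=2\sum_e\max\{u_e,0\}-\sum_eu_e\le2\sum_ec_e+H(w).$$

By (5),

$$Z\le\theta\Big(4\sum_ec_e+3H(w)\Big)\le\tfrac1{10}(A+E\zeta+Z),$$

so $Z\le(A+E\zeta)/9$.

Since $H(y)=-\langle y,\xi\rangle$, formula (4) yields

$$\sum_e\Gamma_e(q_e^*,\bar y_e)+H(y)+\Phi(q)-\Phi(q^*)=\sum_e\Gamma_e(q_e,\bar y_e)+\langle r,\xi\rangle\le\tfrac19A+\tfrac{10}9E\zeta. \tag{6}$$

*Step 2: a witness for $D(y)$.* Let $w'=y+6\theta(w-y)$. Since $H$ is convex and nonnegative, $H(w')\le H(y)+H(w)/4$.

Any $v$ with $|v-w'_e|\le|w'_e-y_e|/2$ has the form $v=y_e+t(w_e-y_e)$ with $t\in[3\theta,9\theta]$. By (5), we can write $r_e=\alpha(y_e-w_e)+r'$ with $|\alpha|\le\theta$ and $|r'|\le2\theta\rho_e$. Substituting $y_e=(\bar y_e+\alpha w_e-r')/(1+\alpha)$ gives

$$v=(1-\lambda)\,\bar y_e+\lambda\Big(w_e-\frac{1-t}{t+\alpha}\,r'\Big),\qquad \lambda=\frac{t+\alpha}{1+\alpha}\in\big(0,\tfrac14\big).$$

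Since $t+\alpha\ge2\theta$, the point in parentheses is within $\rho_e$ of $w_e$. By convexity and nonnegativity,

$$\Gamma_e(q_e^*,v)\le\Gamma_e(q_e^*,\bar y_e)+g_e/4 .$$

Use $w'$ in the definition of $D(y)$ and apply (6):

$$D(y)+\Phi(q)-\Phi(q^*)\le\big(\tfrac19+\tfrac14\big)A+\tfrac{10}9E\zeta\le\tfrac12A+10Eh .$$

Taking the infimum over $w$ completes the proof. ∎

*Proof of Lemma 3.* By (1), a flow with loads $q$ uses only paths that are shortest under $y$. If the model is certified, every path latency is within $\epsilon/2$ of its prediction. This proves (i).

For (ii), put $G=23Eh$. The choice of $h$ gives $6\sqrt{LG}\le\epsilon/(2E)$. Under Assumption 2, $y_e^*=l_e(q_e^*)$.

Choose $w$ whose value in the infimum defining $D(y)$ is at most $2G$. Apply Lemma 5(iii) to both endpoints of the interval around $w_e$. Since $4LG<1$, this gives

$$|w_e-y_e^*|+\tfrac12|w_e-y_e|\le2\sqrt{LG}.$$

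Hence $|y_e-y_e^*|\le4\sqrt{LG}$. By Lemma 5(ii), $\Gamma_e(q_e,y_e^*)\le G$, so Lemma 5(iii) gives $|l_e(q_e)-y_e^*|\le2\sqrt{LG}$. Therefore $|l_e(q_e)-y_e|\le\epsilon/(2E)$, and an uncorrupted test passes. ∎

*Proof of Lemma 4.* Cut the sequence after every insertion of a center, and call the pieces *epochs*. An epoch other than the first and the last is *inner*. An inner epoch consists of a search phase that takes the counter from $0$ to $V$, followed by a hold phase that takes it from $V$ to $0$.

Every step is an update, an increment, a decrement, or an idle step (a passed test at the cap).

*Matched steps.* Within a search phase, match each decrement to the latest unmatched increment, if there is one. The counter is positive between the two, so the model is unchanged. Within a hold phase the model is fixed, and we match as many increments to decrements as possible.

The two steps of a pair perform the same operation on the same model and have different outcomes. Hence at least one of them is corrupted.

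*Free steps.* Call the idle steps and the unmatched increments of hold phases *free*. An uncorrupted free step is a test of a certified model.

*Leftover steps.* Call the remaining increments and decrements *leftover*. The first and last epochs have at most $3V$ leftover steps each. An inner epoch has exactly $2V$: there are $V$ increments in the search phase and $V$ decrements in the hold phase. All of them come after the epoch's last update, so they use its final model.

Classify the inner epochs by that model.

- The epoch is *forged* if the model is not consistent. Its $V$ leftover increments are then corrupted.
- It is *blocked* if the model is consistent and certified. Its $V$ leftover decrements are then corrupted.
- It is *working* if the model is consistent and not certified.

Let $n_f,n_b,n_w$ be the three counts, and let $n_{\rm in}$ be their sum. If $k_{\rm left}$ leftover steps are corrupted, then

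$$V(n_f+n_b)\le k_{\rm left}. \tag{7}$$

List the inner epochs that are not forged. Break the list wherever two consecutive members are separated by at least $Q$ forged epochs. This produces at most $1+n_f/Q$ chains.

Within a chain, the center inserted by one member is still in the queue throughout the next member. By Lemma 2 and the bound $D\le3E$, the $i$-th member of a chain satisfies

$$D(y)+\Phi(q)-\Phi(q^*)\le3E\,2^{-i}+20Eh .$$

For $i\ge J$ this is at most $23Eh$, so the model is certified by Lemma 3(ii). Therefore

$$n_w\le J(1+n_f/Q)\le J+\sigma n_f. \tag{8}$$

*Updates.* Split the updates of each searcher at its resets. Lemma 1 applies to every complete block of $n$ updates. A searcher present at the start has at most $2n$ updates outside complete blocks. A searcher inserted later has at most $n$.

Recall that $nP\le\sigma V$ and $\sigma Q\le J+1$. If $k_{\rm up}$ updates are corrupted, the number of updates is at most

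$$(2+\gamma)k_{\rm up}+(2Q+n_{\rm in}+1)nP\le(2+\gamma)k_{\rm up}+\sigma Vn_{\rm in}+(2J+3)V .$$

*Total.* By (7) and (8), $Vn_{\rm in}\le(1+\sigma)k_{\rm left}+JV$. There are at most $2Vn_{\rm in}+6V$ leftover steps. Updates and leftover steps together therefore number at most

$$(2+\gamma)k_{\rm up}+(2+\sigma)(1+\sigma)k_{\rm left}+(5J+9)V\le(2+\gamma)(k_{\rm up}+k_{\rm left})+N .$$

Matched steps number at most twice the corrupted ones among them. The four classes of steps are disjoint. Hence all but at most $(2+\gamma)k+N$ steps are uncorrupted free steps, which proves the first claim.

Now let $U=\infty$ and $\tau>(2+\gamma)k+N$. Then there is an uncorrupted free step. There are no idle steps, and a completed hold phase has no unmatched increments. So this step lies in an unfinished hold phase. That phase contains the last step, and its model is certified. ∎

*Proof of Theorem 1.* For (a), split the rounds at the disruptions into at most $S_T+1$ periods. Each starts in a legal state, and $c\le V$ because $U=V$. Apply Lemma 4 and Lemma 3(i) to each period and add the bounds. For (b), apply the second claim of Lemma 4 to the first $t$ steps. ∎

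*Proof of Proposition 1.* With $\gamma=1-2\rho$, we have $(2+\gamma)\rho\le1-\gamma/2$. With $\epsilon=r(T)$, we have $\kappa=c_0\gamma^{4/3}(T/E)^{1/3}$, so $N=\mathcal O(c_0^3\gamma T)$. For a small enough $c_0$, this is less than $\gamma T/2$. Theorem 1b then applies at $t=T$. ∎

*Proof of Theorem 2.* We first construct $d$. Every edge $e$ that is not ignored lies on some, but not all, paths of some OD pair. Hence there is $d^e\in\mathcal Q-\mathcal Q$ with $d^e_e\ge\min_wm_w$.

Let $d=\frac1{2E}\sum_e\chi_ed^e$, where the $\chi_e$ are independent and uniform on $[-1,1]$. Conditioning on all variables but $\chi_e$ gives

$$\mathbb P(|d_e|<\nu)\le\frac{2\nu E}{\min_wm_w}=\frac1{2E}.$$

So some outcome has $|d_e|\ge\nu$ for all $e$. The set $\mathcal Q-\mathcal Q$ is convex and symmetric, so it contains $2d$. This provides $\bar q$ and shows that $|d_e|\le1/2$.

An uncorrupted probe satisfies (2), because $h'\le h\nu\le h|d_e|\le h$. The proofs of Lemmas 1, 2 and 6 use only (1), (2), Assumption 1, and the fact that $K\subseteq[0,1]^E$ is compact and convex. They therefore remain valid. We now prove Lemma 3 for the new test.

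For (i), let $w$ pass an uncorrupted test. Then $l_e(q_e-s)\le w_e\le l_e(q_e+s)$, so $\Gamma_e(q_e,w_e)\le s$. Consequently

$$\Phi(q)-\Phi(q^*)\le\langle w,q-q^*\rangle+Es\le\epsilon/4+Es .$$

Since $\Phi$ is $1$-Lipschitz in the $\ell_1$ norm, we also have $\Phi(q^*)\le\Phi^*+Es$ and $\Phi(q\pm sd)\le\Phi(q)+Es$. Both played flows thus have gap at most $\epsilon/4+3Es=\epsilon$.

For (ii), let $w_e$ be the point of $[a'_e,b'_e]$ nearest to $y_e^*$. Taking $s'=q_e\pm s|d_e|$ in the definition of $\Gamma_e$ gives

$$\Gamma_e(q_e,y_e^*)\ge s\nu\,|w_e-y_e^*| .$$

By Lemma 5(ii), every $u\in K$ satisfies

$$\langle w,q-u\rangle\le\langle y^*,q-q^*\rangle+\|w-y^*\|_1\le\frac{\Phi(q)-\Phi(q^*)}{s\nu}\le\frac{23Eh}{s\nu}\le\frac\epsilon4 .$$

So the test passes.

Lemma 4 now holds for two-round steps. For (a), each period between disruptions has at most two rounds outside complete steps, and each corrupted step contains a corrupted round. Doubling the bound of Lemma 4 and summing over periods gives the claim. For (b), round $t$ belongs to step $\lceil t/2\rceil$, and at most $C_t+1$ of the steps up to that one are corrupted. The hypothesis gives $\lceil t/2\rceil>(2+\gamma)(C_t+1)+N$, so Lemma 4 applies. ∎

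### C. Case Study

On two roads, let $x$ denote the load on the first.

*Proof of Proposition 2.* The attacker reports $(0,1)$ in the rounds $t\equiv1\pmod k$. Suppose that the flow is a $\frac1{2k}$-WE for all large $t$. Then $|2x_t-1|\le1/(2k)$, and in particular $x_t\in[1/4,3/4]$.

Let $\psi$ be the mirror map as a function of $x$. At interior points, the MD step reads

$$\psi'(x_{t+1})=\psi'(x_t)-\eta_t(\tilde l_1^t-\tilde l_2^t).$$

Over the $k$ rounds that start at an attacked round $t$, the value $\psi'(x)$ rises by at least $\eta_t-(k-1)\eta_t/(2k)\ge\eta_t/2$. These increments have an infinite sum, since the rates are nonincreasing and not summable. But $\psi'$ is bounded on $[1/4,3/4]$, a contradiction. ∎

*Proof of Proposition 3.* For $\tau\in[2\epsilon,1-2\epsilon]$, consider the instance

$$l_1(x)=\tfrac12+\max\{-2\epsilon,\min\{x-\tau,2\epsilon\}\},\qquad l_2\equiv\tfrac12 .$$

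A good round has $|x-\tau|\le\epsilon$.

For (a), the attacker reports $\tilde l_2=1/2$ in every round. It reports $\tilde l_1=1/2-2\epsilon$ if $x<1/2$, and $\tilde l_1=1/2+2\epsilon$ otherwise. The law of the trajectory then does not depend on $\tau$.

One of the halves $[0,1/2)$ and $[1/2,1]$ receives at most $T/2$ visits in expectation. Its closure contains $k=\lfloor1/(8\epsilon)\rfloor$ intervals $[\tau-2\epsilon,\tau+2\epsilon]$ with disjoint interiors. For each such $\tau$, all reports in the other half are true, so $\mathbb E[C_T]\le T/2$.

The $k$ sets of good flows are disjoint and lie in the chosen half. So for one such $\tau$, the expected number of good rounds is at most $T/(2k)$. A rule with price at most $a$ must satisfy $T-T/(2k)\le aT/2+b$ for all $T$. Hence $a\ge2-1/k$.

For (b), report according to $\tau=1/4$ in the first $T/2$ rounds and according to $\tau=3/4$ afterwards. Under either instance, at most $T/2$ rounds are corrupted, and the trajectory has the same law. The two sets of good flows are disjoint, so one of them has probability at most $1/2$ in round $T$. ∎

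*Proof of Proposition 4.* Instance $i$ has the potential $\Phi^i(q)=\max_{j\ne i}q_j$, whose minimum is $0$. Its latency vector is the unit vector of the first maximizer among $j\ne i$.

The attacker always reports the unit vector of the first maximizer among all $j$. The law of the trajectory is then independent of $i$. Choose $i$ to be an index that is reported at most $T/E$ times in expectation.

Whenever another index is reported, the report is true for instance $i$, and $\Phi^i(q)\ge1/E>\epsilon$. Thus $\mathbb E[C_T]\le T/E$, while the expected number of bad rounds is at least $T(1-1/E)$. Letting $T\to\infty$ shows that the price is at least $E-1$. ∎
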